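# A CONVOLUTION THEOREM AND OPTIMAL BATCH SIZES FOR HYBRID GRADIENT LANGEVIN DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the hybrid deterministic-stochastic gradient Langevin algorithm can approach a large-sample posterior within a given number of passes through the data. Step sizes, batch sizes and preconditioners may all vary along the run. Under mild regularity conditions, every limit law of the output has an explicit Gaussian convolution factor, and this factor alone is attained for log-concave models. In a correctly specified model, the best covariance after $c$ passes is $1+1/c$ times the posterior covariance, whatever the batch sizes are. In a misspecified model the batch sizes matter. Every batch schedule is then dominated by one that uses single observations, at most one intermediate batch, and then full gradients. We give a necessary and sufficient condition for such a hybrid to improve on all constant batch sizes.

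**Key words:** Langevin dynamics, Batch size, Convolution theorem, Model misspecification.

**AMS Subject Classification.** 65C05, 62F15, 62L20, 60F05.

## 1. Introduction.

This paper concerns the choice of batch sizes in Bayesian learning by Langevin dynamics. Stochastic gradient Langevin dynamics (SGLD) [1] replaces the gradient of the log likelihood by an estimate from a small batch of data. Following the optimization method of [2], He and Xin [3] let the batch grow until it may contain all $N$ observations. Their diffusion limit is the same for all batch schedules, so it cannot rank them. We ask which schedule produces the best sample for a given number of gradient evaluations, and how good that sample is.

Much is known about the error of SGLD for a given tuning. For example, [4] proved consistency and a central limit theorem, and [5, 6] bounded the error in relative entropy and in Wasserstein distance. Regarding cost, [7] optimized a constant step size and batch size numerically in a Gaussian model. The work closest to our question is [8], which found in such a model that the order of the cost is essentially independent of the constant batch size; see also [9].

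Other studies let $N$ tend to infinity. It was shown in [10] that small batches with steps of order $1/N$ miss the posterior. Ornstein–Uhlenbeck approximations for constant tuning parameters were developed in [11, 12], and [12] covers preconditioning and misspecification. Lower bounds on the order of the cost were given in [13]. For optimization, [14] derived batch schedules from a continuous-time control problem. As far as we know, neither the exact optimum over time-varying Langevin schedules nor the batch sizes that reach it have been identified.

We find both, in fixed dimension as $N\to\infty$. Let $H$ be the expected Hessian of the negative log likelihood, and let $J$ be the covariance of the score. We show that a batch containing a fraction $b$ of the data carries the information
$$F(b)=b\,H\big(bH+(1-b)J\big)^{-1}H .$$
The rescaled posterior is asymptotically $\mathcal N(0,H^{-1})$. The rescaled output is at best $\mathcal N(0,H^{-1}+\mathcal F^{-1})$, where $\mathcal F$ is the total information of the batches. For a correct model $J=H$ and $F(b)=bH$, so only the total cost matters. Otherwise, a convexity property of $F$ shows that an abrupt switch from single observations to full gradients is better than gradual growth. The gain over all constant batch sizes can approach a factor equal to the dimension.

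The lower bound is modeled on Hájek's convolution theorem [15], and the attaining steps come from weighted least squares and efficient recursive estimation [16]. Hájek's theorem does not apply here, because one pass already reveals all the data. The loss that remains after many passes is a property of the Langevin recursion. Diffusion approximations do not suffice either, since a general schedule may have large steps and a non-Gaussian limit. We instead isolate a final stretch of the run in which the past is forgotten and the noise enters linearly.

Section 2 states the algorithm and a matrix identity. The convolution theorem is proved in Section 3. In Section 4 we attain the bound, optimize the batch sizes, and treat logistic regression. Section 5 discusses the scope of the results.

## 2. Preliminary Results.

Let $p(\theta)$ be a prior density on $\mathbb R^r$ and $p(x|\theta)$ a likelihood. The hybrid algorithm of [3], with positive definite preconditioners $A_k$, is
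$$\theta_k=\theta_{k-1}+\frac{\varepsilon_k}{2}A_k\Big(\nabla\log p(\theta_{k-1})+\frac N{n_k}\sum_{i\in S_k}\nabla\log p(x_i|\theta_{k-1})\Big)+\sqrt{\varepsilon_k}\,A_k^{1/2}\eta_k \tag{2.1}$$
for $1\le k\le K$. Here $S_k$ is a uniformly chosen subset of $\{1,\dots,N\}$ of size $n_k$, and $\eta_k$ is standard normal. All these variables are independent of each other and of the data. The output is $\theta_K$.

The starting point $\theta_0$ and the *schedule* $(\varepsilon_k,n_k,A_k)_{k\le K}$ are fixed before the run and may depend on $N$. No monotonicity is assumed. Put
$$G_k=\tfrac12N\varepsilon_kA_k,\qquad h_k=\|G_k\|,\qquad b_k=n_k/N,\qquad c_N=\sum_{k\le K}b_k .$$
We call $G_k$ the *gain*. The cost of the run is $c_N$ passes through the data.

The observations are i.i.d., with a law that need not belong to the model. Write $\ell(x,\theta)=-\log p(x|\theta)$ and $g=\nabla_\theta\ell$. Let $\theta^*$ satisfy $\mathbb Eg(x,\theta^*)=0$, and suppose that
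$$H=\mathbb E\nabla^2\ell(x,\theta^*),\qquad J=\mathbb E\,g(x,\theta^*)g(x,\theta^*)^T$$
are positive definite. In a correctly specified regular model, both equal the Fisher information. Define
$$B_k=H+(b_k^{-1}-1)J,\qquad \mathcal F_N=\sum_{k\le K}F(b_k)=\sum_{k\le K}HB_k^{-1}H. \tag{2.2}$$

Near $\theta^*$, step $k$ multiplies the error by approximately $I-G_kH$. On the scale $N^{-1/2}$, it adds noise with covariance approximately
$$C_k=2G_k+(b_k^{-1}-1)G_kJG_k .$$
Define $P_K=I$, $P_{k-1}=P_k(I-G_kH)$ and $W_k=P_kG_k$. Then
$$P_kC_kP_k^T=\big(2P_kG_kP_k^T-W_kHW_k^T\big)+W_kB_kW_k^T. \tag{2.3}$$
We use $\preceq$ for the order of symmetric matrices.

**LEMMA 2.1.** *For $0\le j\le K$,*
$$\sum_{k>j}W_k=(I-P_j)H^{-1},\qquad \sum_{k>j}\big(2P_kG_kP_k^T-W_kHW_k^T\big)=H^{-1}-P_jH^{-1}P_j^T. \tag{2.4}$$
*For any set $\mathcal K$ of steps, with $W=\sum_{k\in\mathcal K}W_k$,*
$$\sum_{k\in\mathcal K}W_kB_kW_k^T\succeq WH\mathcal F_N^{-1}HW^T. \tag{2.5}$$

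*Proof.* We have $P_{k-1}=P_k-W_kH$, and hence
$$P_kH^{-1}P_k^T-P_{k-1}H^{-1}P_{k-1}^T=2P_kG_kP_k^T-W_kHW_k^T.$$
Thus both sums in (2.4) telescope. For nonempty $\mathcal K$, let $\Gamma=\sum_{\mathcal K}B_k^{-1}$. Then
$$0\preceq\sum_{\mathcal K}(W_k-W\Gamma^{-1}B_k^{-1})B_k(W_k-W\Gamma^{-1}B_k^{-1})^T=\sum_{\mathcal K}W_kB_kW_k^T-W\Gamma^{-1}W^T.$$
Since $\Gamma\preceq H^{-1}\mathcal F_NH^{-1}$, (2.5) follows. □

When $P_j=0$, the first terms in (2.3) add up to the posterior covariance, and the second terms are the excess. In $B_k$, the summand $H$ is the error of the Euler scheme. The summand $-J$ is the saving from sampling without replacement. These two cancel in a correct model.

## 3. Weak limits of the output.

We work under the following conditions.

**Assumption A.** The functions $\ell(x,\cdot)$ and $\log p$ are twice continuously differentiable, $\|\nabla^2\ell\|\le\Lambda$, and $\nabla^2\log p$ is bounded. Moreover $\mathbb E|g(x,\theta^*)|^4<\infty$, and $H,J$ are positive definite.

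**Assumption B.** The condition numbers of the $A_k$ are bounded uniformly in $k$ and $N$.

Let
$$U_N(\theta)=\frac1N\sum_{i\le N}\ell(x_i,\theta)-\frac1N\log p(\theta),\qquad L(\theta)=\mathbb E[\ell(x,\theta)-\ell(x,\theta^*)].$$
By the uniform law of large numbers, almost every data sequence has the following properties.

- $\nabla^2U_N\to\nabla^2L$ locally uniformly.
- For large $N$, $U_N$ has a local minimizer $\hat\theta_N$, and $\hat\theta_N\to\theta^*$.
- The vectors $g(x_i,\hat\theta_N)$, $i\le N$, have bounded empirical fourth moments. Their sample covariance $J_N$, with divisor $N-1$, tends to $J$.

We call such a sequence *regular*. Unless stated otherwise, a regular sequence is fixed and $N$ is large. The symbols $\mathsf P,\mathsf E$ refer to the randomness of the algorithm, while $\mathbb P$ also includes the data. We study
$$Z_N=\sqrt N(\theta_K-\hat\theta_N).$$

**REMARK 3.1.** *Under the conditions of the Bernstein–von Mises theorem [17, 18], the posterior law of $\sqrt N(\theta-\hat\theta_N)$ tends to $\mathcal N(0,H^{-1})$, whether or not the model is correct. An exact sampler would give this limit for $Z_N$.*

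Define
$$\zeta_k(\theta)=\sqrt N\Big(\frac1{n_k}\sum_{i\in S_k}g(x_i,\theta)-\frac1N\sum_{i\le N}g(x_i,\theta)\Big),$$
$$\xi_k=(2G_k)^{1/2}\eta_k-G_k\zeta_k(\hat\theta_N),\qquad m_k=G_k\big(\zeta_k(\hat\theta_N)-\zeta_k(\theta_{k-1})\big).$$
Then (2.1) becomes
$$\theta_k=\theta_{k-1}-G_k\nabla U_N(\theta_{k-1})+N^{-1/2}(\xi_k+m_k). \tag{3.1}$$
The $\xi_k$ are independent and centered. By the variance formula for simple random sampling, their covariance is $C_k$ with $J_N$ in place of $J$. Set
$$s_k=(b_k^{-1}-1)h_k^2,\qquad v_k=h_k+s_k .$$
The $m_k$ are martingale differences, and the same variance formula gives
$$\mathsf E\big[|m_k|^2\,\big|\,\theta_{k-1}\big]\le2\Lambda^2v_k|\theta_{k-1}-\hat\theta_N|^2. \tag{3.2}$$

We first show that the noise cannot be concentrated on a scale smaller than its standard deviation.

**LEMMA 3.2.** *Under Assumptions A and B, there are constants $C,p_0>0$ with the following properties. First, $\mathsf E|\zeta_k(\hat\theta_N)|^4\le C(b_k^{-1}-1)^2$. Second, for all $y\in\mathbb R$ and $u_k\in\mathbb R^r$,*
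$$\mathsf P\Big(\Big|y+\sum_ku_k^T\xi_k\Big|\ge p_0\sigma\Big)\ge p_0,\qquad\text{where }\sigma^2=\sum_kv_k|u_k|^2 .$$

*Proof.* A convex function of a sample sum has no larger mean without replacement than with replacement [19, Theorem 4]. Applying this to each coordinate, a centered sum of $n$ sampled scores has fourth moment at most $Cn^2$. Use this for $S_k$ if $n_k\le N/2$, and for its complement otherwise. This proves the first claim.

It follows that $\mathsf E|\xi_k|^4\le Cv_k^2$. Assumption B and $J_N\to J$ give $\operatorname{Cov}\xi_k\succeq C^{-1}v_kI$. Hence $Y=y+\sum u_k^T\xi_k$ satisfies
$$\mathsf EY^2\ge C^{-1}(y^2+\sigma^2),\qquad \mathsf EY^4\le C(y^2+\sigma^2)^2.$$
Apply the Paley–Zygmund inequality to $Y^2$. □

Call a sequence of indices $j=j_N$ *late* if $\sum_{k>j}v_k$ is bounded in $N$. For such $j$, the matrices $P_k$, $k\ge j$, are uniformly bounded. Let $\Phi_N$ be the composition of the noise-free steps $\theta\mapsto\theta-G_k\nabla U_N(\theta)$, $j<k\le K$, and put
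$$R_N=\sqrt N\big(\Phi_N(\theta_j)-\hat\theta_N\big),\qquad M_N=\sum_{k>j}P_k\xi_k .$$
These two vectors are independent, and $M_N$ is bounded in $L^2$.

**LEMMA 3.3.** *Let Assumptions A and B hold, and let $j$ be late. Then $\nabla\Phi_N=P_j+o(1)$ uniformly on any sequence of balls shrinking to $\theta^*$. If $\theta_j\to\theta^*$ in probability, then $\max_{k\ge j}|\theta_k-\theta^*|\to0$ in probability, and*
$$Z_N=R_N+M_N+o_{\mathsf P}(1). \tag{3.3}$$

*Proof.* The noise-free steps fix $\hat\theta_N$, and $\sum_{k>j}h_k$ is bounded. So these steps increase the distance to $\hat\theta_N$ by at most a bounded total factor. Along trajectories from shrinking balls, the Hessian of $U_N$ is therefore $H+o(1)$. The chain rule gives the first claim.

Choose $\delta_N\to0$ with $\sqrt N\delta_N\to\infty$ and $|\theta_j-\hat\theta_N|=o_{\mathsf P}(\delta_N)$. Let $\tau$ be the first $k\ge j$ with $|\theta_k-\hat\theta_N|>\delta_N$. Let $\bar\theta_k$ be the noise-free trajectory from $\theta_j$, and put $D_k=\sqrt N(\theta_k-\bar\theta_k)$. By (3.1),
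$$D_k=(I-G_kH_k)D_{k-1}+\xi_k+m_k,\qquad D_j=0,$$
where $H_k$ is the average of $\nabla^2U_N$ on the segment from $\bar\theta_{k-1}$ to $\theta_{k-1}$.

By Doob's inequality and (3.2), the partial sums of $\xi_k$ are uniformly $O_{\mathsf P}(1)$, and those of $m_k$ up to $\tau$ are uniformly $o_{\mathsf P}(1)$. Gronwall's inequality gives $\max_{k\le\tau\wedge K}|D_k|=O_{\mathsf P}(1)$. Since $\max_k|\bar\theta_k-\hat\theta_N|=o_{\mathsf P}(\delta_N)$, we get $\mathsf P(\tau\le K)\to0$.

Consequently $\max_k\|H_k-H\|=o_{\mathsf P}(1)$. By Gronwall's inequality again, replacing $H_k$ by $H$ and deleting $m_k$ changes $D_K$ by $o_{\mathsf P}(1)$. The resulting linear recursion ends at $M_N$. □

The sum $M_N$ need not be asymptotically normal. However, the steps responsible for this have negligible total gain.

**LEMMA 3.4.** *Let Assumptions A and B hold, let $j$ be late, and put*
$$\mathcal K=\{k>j:\ h_k\le n_kN^{-3/4}\},\qquad V_N=\sum_{k\in\mathcal K}P_kC_kP_k^T .$$
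*Then $\sum_{k>j,\,k\notin\mathcal K}h_k\to0$, and for every $t\in\mathbb R^r$,*
$$\mathsf E\exp\Big(it^T\sum_{k\in\mathcal K}P_k\xi_k\Big)-\exp\big(-\tfrac12t^TV_Nt\big)\to0 .$$

*Proof.* Let $\sum_{k>j}v_k\le T$. For $k>j$ outside $\mathcal K$,
$$h_k\le N^{3/4}h_k^2/n_k=N^{-1/4}(s_k+h_k^2).$$
These terms sum to at most $N^{-1/4}(T+T^2)$.

The contributions of the $\eta_k$ are Gaussian, and $J_N\to J$. By independence, it remains to show that
$$\sum_{k\in\mathcal K}\big|\mathsf Ee^{iY_k}-e^{-\mathsf EY_k^2/2}\big|\to0,\qquad Y_k=-t^TW_k\zeta_k(\hat\theta_N).$$
Fix $\alpha\in(0,1)$. Lemma 3.2 gives $\mathsf EY_k^4\le Cs_k^2$. By Taylor's formula, the terms with $s_k\le\alpha$ contribute at most $C\sum s_k^{3/2}\le CT\sqrt\alpha$.

There are at most $T/\alpha$ other terms. For each of them,
$$\alpha<h_k^2N/n_k\le n_kN^{-1/2},\qquad N-n_k=n_ks_k/h_k^2\ge\alpha n_k/T^2 .$$
Thus $n_k$ and $N-n_k$ both tend to infinity. Under this condition, a standardized simple random sample sum is asymptotically normal if the standardized population has bounded fourth moments [20]. Hence each of these terms tends to zero. Finally let $\alpha\to0$. □

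### 3.1. The convolution theorem.

Some condition must exclude a run that starts at the answer and hardly moves. We give two alternatives. The first covers all stable schedules started outside the bulk of the posterior. The second allows any step sizes and any start, including $\theta^*$.

**THEOREM 3.5.** *Let Assumptions A and B hold, and let $\mathcal F_N\preceq\mathcal F+o(1)I$ for a positive definite matrix $\mathcal F$. Let $Q$ be a probability law arising in one of the following ways.*

*(a) The data sequence is regular, $\sup_{N,k}h_k<1/\Lambda$, and $\sqrt N|\theta_0-\hat\theta_N|\to\infty$. Along a subsequence, $Z_N$ converges weakly to $Q$. The schedule and $\theta_0$ may depend on the data.*

*(b) The schedule and $\theta_0$ do not depend on the data. There are nonrandom indices $k_0$ with $n_1+\dots+n_{k_0}=o(N)$ such that $\max_{k\ge k_0}|\theta_k-\theta^*|\to0$ in $\mathbb P$-probability. The law of $Z_N$ given the data converges weakly, in $\mathbb P$-probability, to the nonrandom law $Q$.*

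*Then, for some probability law $\nu$,*
$$Q=\mathcal N\big(0,\;H^{-1}+\mathcal F^{-1}\big)*\nu . \tag{3.4}$$

*Proof.* In Steps 1 and 2 we fix regular data and a subsequence along which $Z_N$ converges weakly to $Q$. We assume that there are indices $k_0$ with the following two properties along every further subsequence.

(L) If $j\ge k_0$ is late, then $\theta_j\to\theta^*$ in probability. If moreover $j>k_0$, then also $\theta_{j-1}\to\theta^*$ in probability.

(F) If $k_0$ is late, then $P_{k_0}\to0$.

Steps 3 and 4 verify these properties.

*Step 1:* Given $\alpha\in(0,1)$, we find, along a subsequence, a late index $j\ge k_0$ with $\|P_j\|\le\alpha$.

Choose $a>0$ with $Q(|z|\ge a)<p_0$, and put $T=r(a+1)^2/(p_0\alpha)^2$. Let $j\ge k_0$ be the smallest index with $\sum_{k>j}v_k\le T$. After passing to a subsequence, there are three cases.

First, suppose that $j=k_0$. Then (F) gives the claim.

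Second, suppose that $j>k_0$ and $v_j\to\infty$. By (L) and (3.3), $R_N$ is tight. Repeat step $j$ from $\theta_{j-1}$ with fresh randomness, and denote the results by $\theta_j',\xi_j',R_N'$. Lemma 3.3 gives
$$R_N-R_N'=(P_j+o_{\mathsf P}(1))\sqrt N(\theta_j-\theta_j').$$
By (3.2) and (L),
$$\sqrt N(\theta_j-\theta_j')=\xi_j-\xi_j'+o_{\mathsf P}(\sqrt{v_j}).$$
Dividing by $\sqrt{v_j}$, we obtain $P_j(\xi_j-\xi_j')/\sqrt{v_j}\to0$ in probability. Lemma 3.2, applied conditionally on $\xi_j'$, forces $P_j\to0$.

Third, suppose that $j>k_0$ and $v_j$ is bounded. Then $j-1$ is late, and (3.3) holds with this index. Apply Lemma 3.2 to the $i$th coordinate of $R_N+M_N$, conditionally on $R_N$. By the choice of $a$, for large $N$ we must have
$$p_0^2\sum_{k\ge j}v_k|P_k^Te_i|^2\le(a+1)^2 .$$
Summing over the coordinate vectors $e_i$ gives $\sum_{k\ge j}v_k\|P_k\|^2\le\alpha^2T$. Since $\sum_{k\ge j}v_k>T$, some $k\ge j$ has $\|P_k\|\le\alpha$. This index is late, and we take it as the new $j$.

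*Step 2:* We extract the Gaussian factor. Take $j$ from Step 1, and $\mathcal K,V_N$ from Lemma 3.4. The gains outside $\mathcal K$ sum to $o(1)$. Hence (2.3) and (2.4) give
$$V_N=H^{-1}-P_jH^{-1}P_j^T+\sum_{\mathcal K}W_kB_kW_k^T+o(1),\qquad\sum_{\mathcal K}W_k=(I-P_j)H^{-1}+o(1).$$
Put $V_*=H^{-1}+\mathcal F^{-1}$. By (2.5), any subsequential limit $V$ of the bounded sequence $V_N$ satisfies $V\succeq V_*-C\alpha I$. Here $C$ depends only on $H$ and $\mathcal F$.

By (3.3), up to $o_{\mathsf P}(1)$, $Z_N$ is the sum of $\sum_{\mathcal K}P_k\xi_k$ and an independent vector. That vector is tight, because the other terms are. Along a further subsequence, Lemma 3.4 shows that $\mathcal N(0,V)$ is a convolution factor of $Q$. Therefore
$$\hat Q(t)\exp\big(\tfrac12t^T(V_*-C\alpha I)t\big)$$
is a characteristic function. Letting $\alpha\to0$ and using Lévy's continuity theorem, we obtain (3.4).

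*Step 3:* In case (a), we verify (L) and (F) with $k_0=0$. Let $\Psi_k$ be the random map $\theta_{k-1}\mapsto\theta_k$. With $\Lambda_N=\Lambda+O(1/N)$,
$$|\Psi_k(\theta)-\Psi_k(\theta')|\ge(1-\Lambda_Nh_k)|\theta-\theta'|, \tag{3.5}$$
and these factors are bounded away from zero. The mean map $\bar\Psi_k(\theta)=\theta-G_k\nabla U_N(\theta)$ satisfies the same inequality.

Let $j$ be late. Restart the algorithm at time $j$ from $\hat\theta_N$, using the same maps $\Psi_k$, and call its output $\theta_K^\circ$. Lemma 3.3 gives $\theta_K^\circ-\hat\theta_N=O_{\mathsf P}(N^{-1/2})$. By (3.5) and the tightness of $Z_N$,
$$|\theta_j-\hat\theta_N|\le C|\theta_K-\theta_K^\circ|=O_{\mathsf P}(N^{-1/2}). \tag{3.6}$$
This proves the first part of (L). It also shows that $0$ is never late, so (F) holds vacuously.

Now let $j>0$. Since $v_j=O(N)$, we have $\Psi_j(\hat\theta_N)=O_{\mathsf P}(1)$. By (3.5) and (3.6), $\theta_{j-1}=O_{\mathsf P}(1)$. Hence
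$$\sigma^2=\mathsf E\big[|\theta_j-\bar\Psi_j(\theta_{j-1})|^2\,\big|\,\theta_{j-1}\big]=O_{\mathsf P}(1).$$
For $\delta>0$, put $\pi=\mathsf P(|\theta_j-\hat\theta_N|>\delta\mid\theta_{j-1})$. This tends to zero in probability by (3.6). Splitting the conditional mean on this event and using the Cauchy–Schwarz inequality,
$$(1-\pi)\,|\bar\Psi_j(\theta_{j-1})-\hat\theta_N|\le\delta+\sigma\sqrt\pi .$$
Thus $\bar\Psi_j(\theta_{j-1})-\hat\theta_N\to0$ in probability. As $\bar\Psi_j$ fixes $\hat\theta_N$ and satisfies (3.5), the second part of (L) follows.

*Step 4:* In case (b), pass to a subsequence along which both assumed convergences hold conditionally on almost every data sequence. Then (L) holds. Property (F) concerns only the nonrandom schedule. Suppose that $j=k_0$ is late and that $P_j\to P$ along a subsequence. We show that $P=0$.

Let $\Delta_N=-H^{-1}N^{-1/2}\sum_ig(x_i,\theta^*)$, which has a nondegenerate normal limit. A square-integrable class of functions that is uniformly Lipschitz in a bounded finite-dimensional parameter is Donsker [17, Example 19.7]. Hence, uniformly on balls shrinking to $\theta^*$,
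$$\sqrt N(\nabla U_N-\nabla L)=-H\Delta_N+o_{\mathbb P}(1). \tag{3.7}$$
In particular, $\sqrt N(\hat\theta_N-\theta^*)=\Delta_N+o_{\mathbb P}(1)$.

Define $\tilde\Phi_N$ like $\Phi_N$, with $L$ in place of $U_N$. Subtract the two noise-free recursions and use (3.7), Gronwall's inequality and (2.4). This gives
$$\sqrt N\big(\Phi_N(\theta_j)-\tilde\Phi_N(\theta_j)\big)=\sum_{k>j}W_kH\Delta_N+o_{\mathbb P}(1)=(I-P)\Delta_N+o_{\mathbb P}(1).$$
With $\tilde R_N=\sqrt N(\tilde\Phi_N(\theta_j)-\theta^*)$, equation (3.3) becomes
$$P\Delta_N=\tilde R_N+M_N-Z_N+o_{\mathbb P}(1). \tag{3.8}$$
So $\tilde R_N$ is tight.

The vector $\tilde R_N$ uses only the $o(N)$ observations in $S_1\cup\dots\cup S_j$. Replacing these by fresh copies in $\Delta_N$ changes $\Delta_N$ by $o(1)$ in $L^2$ and makes it independent of $\tilde R_N$. Also, given the data, $Z_N$ has the nonrandom limit $Q$, and the second moment of $M_N$ is asymptotically bounded by a constant.

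Consequently there is one number $a$ with the following property. For every closed ball $\mathcal B$ of positive radius, conditionally on $\Delta_N\in\mathcal B$, each of $|\tilde R_N|,|M_N|,|Z_N|$ exceeds $a$ with probability at most $1/4$ for large $N$. By (3.8), every such ball contains a point $x$ with $|Px|\le3a+1$. Hence $P=0$. □

**COROLLARY 3.6.** *Suppose that $J=H$ and $c_N\le c$. Under the conditions of Theorem 3.5, for any batch sizes,*
$$Q=\mathcal N\big(0,(1+1/c)H^{-1}\big)*\nu .$$
*In case (a), suppose that the rescaled posterior converges weakly to $\mathcal N(0,H^{-1})$. Then, without assuming that $Z_N$ converges,*
$$\liminf_{N\to\infty}\ \mathrm{KL}\big(\mathrm{Law}(\theta_K)\,\|\,\text{posterior}\big)\ge\frac r2\Big(\frac1c-\log\Big(1+\frac1c\Big)\Big).$$

*Proof.* We have $\mathcal F_N=c_NH\preceq cH$, which gives the first claim.

For the second, take a subsequence realizing the lower limit, which we may assume finite. Bounded relative entropy with respect to a tight sequence implies tightness, so we may assume that $Z_N$ converges to some $Q$. By lower semicontinuity, the lower limit is at least $\mathrm{KL}(Q\|\mathcal N(0,H^{-1}))$. In particular $Q$ has a finite second moment matrix $\Sigma$. Since Gaussian laws maximize entropy, this divergence is at least $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $H\Sigma$. By the first claim, $\lambda_i\ge1+1/c$. □

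## 4. Optimal schedules.

In this section we show that (3.4) is sharp, and then maximize $\mathcal F$ at a given cost. Let $\rho_1,\dots,\rho_r$ be the eigenvalues of $H^{-1}J$. Choose a matrix $E$ with $H=E^TE$ and $J=E^T\operatorname{diag}(\rho_i)E$. Then
$$F(b)=E^T\operatorname{diag}\Big(\frac b{b+(1-b)\rho_i}\Big)E. \tag{4.1}$$

### 4.1. Step sizes and preconditioners.

Given the batch sizes, put
$$\mathcal F_{N,k}=\sum_{i\le k}F(b_i),\qquad G_k=\mathcal F_{N,k}^{-1}F(b_k)H^{-1}. \tag{4.2}$$
By (4.1), $G_k$ is symmetric, and its eigenvalues lie within constant factors of $b_k/(b_1+\dots+b_k)$. Thus Assumption B holds. When $J=H$, a single preconditioner suffices, and (4.2) reads
$$A_k=H^{-1},\qquad\varepsilon_k=\frac2N\cdot\frac{n_k}{n_1+\dots+n_k}.$$

**THEOREM 4.1.** *Let Assumption A hold, let $\ell(x,\cdot)$ and $-\log p$ be convex, and fix $\theta_0$. Suppose that $\mathcal F_N\to\mathcal F$, and that $n_k=1$ for $k\le\delta N$, for some $\delta\in(0,1]$. With the gains (4.2), for every regular data sequence, $Z_N$ converges weakly to $\mathcal N(0,H^{-1}+\mathcal F^{-1})$. The same holds if the gains are computed from estimates $\hat H\to H$ and $\hat J\to J$.*

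*Proof. Step 1:* We control the initial phase by the almost-supermartingale method of [21]. For $k\le\delta N$ we have $G_k=\hat H^{-1}/k$. Put $Y_k=(\theta_k-\hat\theta_N)^T\hat H(\theta_k-\hat\theta_N)$.

For small fixed $a\in(0,1)$ and large $N$, we have $\nabla^2U_N(\hat\theta_N+e)\succeq\frac34\hat H$ whenever $e^T\hat He\le a$. By convexity, for all $e$,
$$e^T\nabla U_N(\hat\theta_N+e)\ge\tfrac34\min(e^T\hat He,a).$$
Expanding the square in (2.1) and using $k\le N$, we get
$$\mathsf E[Y_k\mid\theta_{k-1}]\le Y_{k-1}-\frac3{2k}\min(Y_{k-1},a)+\frac C{k^2}(1+Y_{k-1}). \tag{4.3}$$
It follows that $\mathsf EY_k$ and $\sum_{k\le\delta N}k^{-1}\mathsf E\min(Y_{k-1},a)$ are bounded uniformly in $N$.

Fix $\alpha\in(0,\frac12)$. Since the harmonic series diverges, there are $k_1$ independent of $N$ and $i\in[1/\alpha,k_1]$ with $\mathsf E\min(Y_i,a)\le\alpha$. Let $\tau$ be the first $k\ge i$ with $Y_k\ge a$. Up to $\tau$, the process $Y_k+2C\sum_{l>k}l^{-2}$ is a nonnegative supermartingale. Therefore $\mathsf P(\tau\le\delta N)\le C'\alpha/a$.

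Next, $u_k=\mathsf E[Y_k;\tau>k]$ satisfies $u_i\le1$ and $u_k\le(1-\frac3{2k})u_{k-1}+2Ck^{-2}$. Hence
$$u_k\le C'/k+\big((k_1+1)/k\big)^{3/2},$$
where $C'$ does not depend on $a$ or $\alpha$. Let $N\to\infty$ and then $\alpha\to0$, and recall that $a$ can be arbitrarily small. For every sequence $j\to\infty$ with $j\le\delta N$, and every $x>0$, we obtain
$$\max_{j\le k\le\delta N}Y_k=o_{\mathsf P}(1),\qquad\limsup_N\mathsf P(jY_j>x)\le C'/x. \tag{4.4}$$

*Step 2:* Fix $\gamma\in(0,\delta)$ and put $j=\lfloor\gamma N\rfloor$. For $k>j$ we have $h_k\le Cb_k/\gamma$. Since $c_N$ is bounded, $j$ is late. For large $N$, the set $\mathcal K$ of Lemma 3.4 contains all $k>j$.

For the exact gains (4.2), $I-G_kH=\mathcal F_{N,k}^{-1}\mathcal F_{N,k-1}$. Thus
$$P_k=\mathcal F_N^{-1}\mathcal F_{N,k},\qquad W_k=\mathcal F_N^{-1}HB_k^{-1}.$$
In particular $\|P_j\|=O(\gamma)$. By (2.3) and (2.4),
$$V_N=H^{-1}-P_jH^{-1}P_j^T+\mathcal F_N^{-1}(\mathcal F_N-\mathcal F_{N,j})\mathcal F_N^{-1}=H^{-1}+\mathcal F^{-1}+O(\gamma)+o(1).$$

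The matrix $F(b)/b$ is continuous in $(H,J)$, uniformly in $b$. So using the estimates changes each $G_k$ by $o(h_k)$, uniformly in $k$. As $j$ is late, this changes $P_j$ and $V_N$ by $o(1)$.

By (4.4), Lemma 3.3 applies, and $R_N=(P_j+o_{\mathsf P}(1))\sqrt N(\theta_j-\hat\theta_N)$. The second bound in (4.4) then gives
$$\limsup_N\mathsf P(|R_N|>\gamma^{1/4})\le C\gamma^{1/2}.$$
Combine (3.3) with Lemma 3.4, and let $\gamma\to0$. □

**REMARK 4.2.** *With the exact gains, this schedule satisfies condition (b) of Theorem 3.5 with $k_0=\lfloor\sqrt N\rfloor$, by (4.4) and Lemma 3.3. Any other batch schedule with $\mathcal F_N\to\mathcal F\succ0$ can be preceded by $\lfloor\delta N\rfloor$ single-observation steps. A diagonal argument lets $\delta$ tend to zero slowly, with convergence in $\mathbb P$-probability. Thus the bound is attained for every such schedule at an extra cost of $o(N)$.*

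*The factor $1+1/c$ is also sharp under condition (a). Take $n_k=1$ and $G_k=H^{-1}/\max(k,k_*)$ with $k_*$ large. This changes only finitely many steps in the proof.*

### 4.2. Batch sizes.

For $0\le d\le c$, the *two-phase schedule* $(c,d)$ consists, up to rounding, of the following steps:

- $(c-d)N$ steps with one observation each;
- one step with a fraction $d-\lfloor d\rfloor$ of the data, omitted if $d$ is an integer;
- $\lfloor d\rfloor$ steps with the full gradient.

Its batch sizes are nondecreasing, as required in [3]. It costs $c$ passes, and its information tends to
$$\mathcal F(c,d)=(c-d)HJ^{-1}H+F(d-\lfloor d\rfloor)+\lfloor d\rfloor H .$$

**THEOREM 4.3.** *For arbitrary batch sizes, put*
$$q=\sum_kb_k^2,\qquad d=\lfloor q\rfloor+\sqrt{q-\lfloor q\rfloor}.$$
*Then $d\le c_N$, and simultaneously for all positive definite $H,J$,*
$$\mathcal F_N\preceq\mathcal F(c_N,d). \tag{4.5}$$
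*If $J\ne H$ and at least two of the $b_k$ stay in a compact subset of $(0,1)$, the difference in (4.5) stays bounded away from zero in norm.*

*For fixed $c$, the matrix $\mathcal F(c,d)$ is largest at $d=0$ if $J\preceq H$, and at $d=c$ if $J\succeq H$. In all other cases, no two of these matrices are comparable.*

*Proof.* By (4.1), it suffices to treat one eigenvalue $\rho$. Put $t=1-1/\rho<1$ and
$$\psi(s)=\frac{\sqrt s}{1-t\sqrt s}-\sqrt s,\qquad0\le s\le1 .$$
Then $\psi(0)=0$, $\psi(1)=\rho-1$, and
$$\rho\sum_k\frac{b_k}{b_k+(1-b_k)\rho}=c_N+\sum_k\psi(b_k^2). \tag{4.6}$$
Differentiating gives
$$\psi'(b^2)=\frac{(1-tb)^{-2}-1}{2b}.$$
This is half the slope of the chord from $0$ to $b$ of the convex function $b\mapsto(1-tb)^{-2}$. Hence $\psi$ is convex, strictly so if $\rho\ne1$, and $\psi'$ has the sign of $\rho-1$.

If two of the numbers $b_k^2$ lie in $(0,1)$, move them apart, keeping their sum fixed, until one reaches $0$ or $1$. This does not decrease $\sum\psi(b_k^2)$. By concavity of the square root, it does not increase $\sum b_k$.

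Finitely many such moves leave $\lfloor q\rfloor$ ones, the number $q-\lfloor q\rfloor$, and zeros. Thus $d\le c_N$, and (4.6) is at most
$$c_N+\lfloor d\rfloor\psi(1)+\psi\big((d-\lfloor d\rfloor)^2\big). \tag{4.7}$$
This is $\rho$ times the corresponding diagonal entry of $E^{-T}\mathcal F(c_N,d)E^{-1}$, which proves (4.5).

If $\rho\ne1$ and two fractions lie in a fixed compact subset of $(0,1)$, make the first move with them. By strict convexity and compactness, it gains at least a fixed positive amount.

Finally, (4.7) is strictly increasing in $d$ if $\rho>1$, strictly decreasing if $\rho<1$, and constant if $\rho=1$. This gives the remaining claims. □

The dominating batch sizes depend only on the original batch sizes, and not on the model. For example, consider the growth ratio $1.1$ used in [3], ending at the first full batch. Ignoring rounding, the fractions are $1,1.1^{-1},1.1^{-2},\dots$, so $c=11$ and $q=121/21$. This schedule is dominated by about $5.13$ passes of single observations, one batch with $87\%$ of the data, and five full gradients.

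To choose among the two-phase schedules we use the log joint probability, which is one of the quantities reported in [3]. Its drop from the mode is $\frac12Z_N^THZ_N+o_{\mathsf P}(1)$. Under the limit law of an exact sampler, this has mean $r/2$. Under the optimal limit law of the algorithm, it has mean $(r+\mathcal D)/2$, where
$$\mathcal D=\operatorname{tr}(H\mathcal F^{-1}).$$

**COROLLARY 4.4.** *Suppose that $c_N\to c>0$ and $\mathcal F_N\to\mathcal F$. Define*
$$\varphi(f)=\sum_{i=1}^r\frac{\rho_i}{1-f+f\rho_i},\qquad0\le f\le1 .$$
*Every schedule has $c\mathcal D\ge\min\varphi$, and the best two-phase schedule has $c\mathcal D\to\min\varphi$ as $c\to\infty$. A constant batch size with limiting fraction $b$ has $c\mathcal D=br+(1-b)\sum_i\rho_i$.*

*For large integer $c$, a varying batch size strictly improves on every constant one if and only if*
$$\sum_i\rho_i^2>\sum_i\rho_i\qquad\text{and}\qquad\sum_i\rho_i^{-1}>r. \tag{4.8}$$
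*The improvement factor $\min\{\varphi(0),\varphi(1)\}/\min\varphi$ is at most $r$, and its supremum over models equals $r$.*

*Proof.* Convexity gives $\psi(s)\le s(\rho-1)$. By (4.6), $c_N\operatorname{tr}(H\mathcal F_N^{-1})\ge\varphi(q/c_N)$. For a two-phase schedule with integer $d$, $c\mathcal D=\varphi(d/c)$. The formula for constant batches follows from (4.1). For integer $c$, its best value is $\min\{\varphi(0),\varphi(1)\}$.

The function $\varphi$ is convex. Its minimum is below both endpoint values exactly when $\varphi'(0)<0<\varphi'(1)$, and this is (4.8).

Each summand of $\varphi$ is at least $\min(\rho_i,1)$. If all $\rho_i\le1$, the improvement factor is $1$. Otherwise $\min\varphi\ge1$ and $\varphi(1)=r$, so the factor is at most $r$.

For sharpness, take $(\rho_i)=(r,\alpha,\dots,\alpha)$. Then $\min\{\varphi(0),\varphi(1)\}=r$, and $\varphi(1-\sqrt\alpha)\to1$ as $\alpha\to0$. These eigenvalues occur in the model $\mathcal N(\theta,I)$ when the data have covariance $\operatorname{diag}(\rho_i)$. □

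### 4.3. Binary logistic regression.

Let $p(y|x,\theta)=\sigma(y\theta^Tx)$, where $y=\pm1$ and $\sigma(z)=1/(1+e^{-z})$, and take a normal prior. Suppose that the features are bounded, $\mathbb Exx^T\succ0$, and $\theta^*$ exists. Then Assumption A and the convexity conditions of Theorem 4.1 hold. With $s(x)=\sigma(x^T\theta^*)$ and $w(x)=\mathbb P(y=1|x)$,
$$H=\mathbb E\big[s(1-s)xx^T\big],\qquad J-H=\mathbb E\big[(w-s)(1-2s)xx^T\big].$$

If the model is correct, then $w=s$. Ten passes then leave a variance inflation of at least $10\%$ in every direction, and every batch schedule can be tuned to reach this value.

For a misspecified example, let $x$ be uniform on $\{e_1,2e_1,e_2,2e_2\}\subset\mathbb R^2$, and put
$$w(e_i)=\tfrac23+2a_i,\qquad w(2e_i)=\tfrac45-a_i,\qquad a_1=-a_2=\tfrac1{10}.$$
The expected score vanishes at $\theta^*=(\log2,\log2)$, and the formulas above give $\rho_i=1+195a_i/97$. The two eigenvalues are distinct and have mean $1$, so both inequalities in (4.8) hold. For large budgets, the two-phase hybrid is therefore strictly better than SGLD with any constant batch size, including the full gradient method.

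## 5. Remarks.

We have identified the best large-sample limit law of the hybrid Langevin algorithm at a given cost. With optimal gains, growing batches bring no advantage in a correctly specified model. In a misspecified model, combining stochastic and deterministic gradients can help, and the transition between them needs at most one step.

The results concern the last iterate in fixed dimension, with a schedule chosen before the run. The lower bound includes the unpreconditioned algorithm, but we have not determined the optimum under the restriction $A_k=I$. The bound does not cover methods that reduce the injected noise, such as [22].

Independence of the batches is essential. In the model $\mathcal N(\theta,1)$ with a flat prior, visiting each observation once with $G_k=1/k$ gives $Z_N\sim\mathcal N(0,1+1/N)$ exactly. It would be interesting to find the corresponding theorem for dependent batches, and for the Hamiltonian variants proposed in [3].
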